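\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}

\newcommand{\av}{\mathbf{a}} \newcommand{\ev}{\mathbf{e}}
\newcommand{\hv}{\mathbf{h}} \newcommand{\qv}{\mathbf{q}}
\newcommand{\rv}{\mathbf{r}} \newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}} \newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}} \newcommand{\zv}{\mathbf{z}}
\newcommand{\Am}{\mathbf{A}} \newcommand{\Dm}{\mathbf{D}}
\newcommand{\Fm}{\mathbf{F}} \newcommand{\Gm}{\mathbf{G}}
\newcommand{\Mm}{\mathbf{M}} \newcommand{\Pm}{\mathbf{P}}
\newcommand{\Qm}{\mathbf{Q}} \newcommand{\Um}{\mathbf{U}}
\newcommand{\Vm}{\mathbf{V}} \newcommand{\Wm}{\mathbf{W}}
\newcommand{\Zm}{\mathbf{Z}}
\newcommand{\om}{\bm{\omega}} \newcommand{\gam}{\bm{\gamma}}
\newcommand{\xiv}{\bm{\xi}}   \newcommand{\Del}{\bm{\Delta}}
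\newcommand{\Pim}{\bm{\Pi}}   \newcommand{\Psim}{\bm{\Psi}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\X}{\mathcal{X}}  \newcommand{\A}{\mathcal{A}}
\newcommand{\Uo}{\Um_{\mathrm{o}}} \newcommand{\Uh}{\widehat{\Um}}
\newcommand{\Kt}{\widetilde{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\an}[1]{\|#1\|_{\A}}
\newcommand{\dn}[1]{\|#1\|_{\A}^{*}}

\begin{document}

\title{Atomic Norm Denoising in Blind Two-Dimensional Super-Resolution:
A Counterexample and a Short Proof of the Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Suliman and Dai on denoising $L$ samples of
$R$ time-frequency shifted waveforms from a known $K$-dimensional subspace. The
theorem asserts that regularized atomic norm minimization has a mean-squared
error of order $L^{-3/2}$, up to logarithms. We show that it is false as stated,
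already for $R=K=1$, so it cannot be proved at its stated strength. We then give
a short proof of the best possible replacement. For the same estimator, and under
weaker hypotheses, the error is at most a constant times
$\lambda^2\sigma^2RK\log(L)/L$ with high probability, where $\sigma^2$ is the
noise variance and $\lambda\ge1$ is the tuning factor. A matching lower bound
holds when the amplitudes are above the noise level. The proof combines one
deterministic interpolation lemma with one restricted isometry estimate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Super-resolution asks for the continuous parameters of a few sources, given
measurements of limited bandwidth. Cand\`es and Fernandez-Granda showed that
convex optimization recovers well-separated sources exactly \cite{CF14} and is
stable under noise \cite{CF13}. Atomic norm denoising of line spectra was studied
in \cite{BTR13}, and a nearly minimax rate was obtained in \cite{TBR15}. The work
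in \cite{HMS16} treats delay and Doppler shifts of one known random waveform.

In the blind problem the waveforms are unknown as well. For the one-dimensional
model, Li, Wakin, and Tang \cite{LWT19} bound the mean-squared error (MSE) by
$\sigma^2R^2K/L$ up to logarithms. They also note that least squares with known
shifts has MSE $\sigma^2RK/L$. Suliman and Dai study the two-dimensional (2D)
model without noise in \cite{SD18} and with noise in \cite{SD20}. The main
theorem of \cite{SD20} asserts an MSE of $\sigma^2\sqrt{K^3R}/L^{3/2}$ up to
logarithms, which is smaller than the error with known shifts.

\subsection{Contributions and Related Work}

Our aim was a simpler proof of that theorem. This aim cannot be met literally,
because the theorem is false (Theorem~\ref{th:false}). What we prove instead is
the true order of the MSE, with matching upper and lower bounds
(Theorem~\ref{th:main}). We know of no earlier correction of \cite{SD20}.

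The argument in \cite{SD20} constructs three random dual polynomials. It relies
on the analysis of random kernels in \cite{SD18} and on the numerical kernel
estimates in \cite{CF14}. Our proof uses none of these. The separation of the
shifts enters through a deterministic lemma, proved by a contraction and the
Schwarz lemma. The randomness of the subspace enters through a restricted
isometry estimate that does not involve the shifts. Apart from classical
analysis, we quote two general probability inequalities, both stated in
Appendix~\ref{app:rip}: a bound for chaos processes \cite{KMR14} and a bound for
matrix Rademacher series \cite{Tropp15}. Neither refers to the present model.

Several ideas come from earlier work. Interpolation of values and gradients by
translates of a kernel is the method of \cite{CF14}. The weighted mass of the
estimate away from the true shifts is used in \cite{CF13,TBR15}. Our kernel is
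built from the Kaiser window \cite{KS80}. The main inequality follows the
restricted eigenvalue analysis of the Lasso \cite{BRT09}, and projecting the
noise off the active atoms appears in \cite{DHL17}; here we also project off
their derivatives. The isometry estimate adapts the treatment of on-grid Gabor
matrices in \cite{KMR14}, which uses Maurey's empirical method (see
\cite{Carl85}). Sparsity is measured by a ratio of two norms, as in \cite{JL17}.
The lower bounds express shrinkage bias, which is studied for the Lasso in
\cite{Bellec18,vdG18}.

\subsection{Paper Organization}

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:main} states the
results. Section~\ref{sec:opt} derives the counterexample from the optimality
conditions. Section~\ref{sec:proof} proves the sharp rate, and
Section~\ref{sec:concl} concludes. The two supporting lemmas are proved in the
appendices.

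\subsection{Notations}

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the
Frobenius norm, and $\ip{\cdot}{\cdot}$ for the \emph{real part} of the standard
inner product. For $\zv\in\mathbb{C}^2$ we put $|\zv|=\max(|z_1|,|z_2|)$. The
letters $C,c$ denote positive numerical constants that may change at each
occurrence. Throughout, $L=2N+1$, $N\ge3$, and $K\le L$.

\section{The Super-Resolution Problem}
\label{sec:model}

Index $\mathbb{C}^L$ by $-N,\dots,N$ and let $\Fm$ be the unitary DFT matrix. The
time-frequency shift by $\rv=(\tau,f)$ is the unitary matrix
\[
\Pim(\rv)=\operatorname{diag}(e^{i2\pi pf})_p\;\Fm^H
\operatorname{diag}(e^{-i2\pi k\tau})_k\;\Fm .
\]
The sampled model of \cite{SD20} is
\[
\yv=\yv^*+\om,\qquad \yv^*=\sum_{j=1}^R c_j\,\Pim(\rv_j)\Dm\hv_j .
\]
Here $\Dm\in\mathbb{C}^{L\times K}$ is known, while $c_j\neq0$,
$\rv_j\in[0,1)^2$, and the unit vectors $\hv_j\in\mathbb{C}^K$ are unknown. The
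noise $\om$ has i.i.d.\ $\mathcal{CN}(0,\sigma^2)$ entries, with $\sigma>0$, and
is independent of everything else.

Let $D_N(t)=\frac1L\sum_{n=-N}^Ne^{i2\pi nt}$ and define $\av(\rv)\in\mathbb{R}^{L^2}$ by
$[\av(\rv)]_{(k,l)}=D_N(l/L-\tau)D_N(k/L-f)$. For
$\Um\in\mathbb{C}^{K\times L^2}$ with columns $\Um_{(k,l)}$, put
\begin{equation}\label{eq:X}
\X(\Um)=\sum_{k,l=-N}^N\Pim(l/L,k/L)\,\Dm\,\Um_{(k,l)} .
\end{equation}
The entries of $\Pim$ are trigonometric polynomials of degree at most $N$ in
each variable. Dirichlet interpolation therefore gives
$\X(\hv\av(\rv)^H)=\Pim(\rv)\Dm\hv$. Hence $\yv^*=\X(\Uo)$ with
$\Uo=\sum_jc_j\hv_j\av(\rv_j)^H$.

The atomic norm $\an{\cdot}$ is the norm whose unit ball is the convex hull of
the atoms $\hv\av(\rv)^H$, $\|\hv\|_2=1$. The estimator is $\hat\yv=\X(\Uh)$,
where $\Uh$ is any minimizer of
\begin{equation}\label{eq:prog}
\tfrac12\|\yv-\X(\Um)\|_2^2+\mu\an{\Um},\qquad
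\mu=6\lambda\sigma\|\Dm\|_F\sqrt{\log N},\quad\lambda\ge1 .
\end{equation}
We write $\Del=\Uh-\Uo$ and $\ev=\hat\yv-\yv^*=\X(\Del)$.

It is convenient to use the coordinates $\xv=N\rv$ and to put $\xv_j=N\rv_j$. We
identify a matrix $\Pm\in\mathbb{C}^{K\times L^2}$ with the function
$\Pm(\xv)=\Pm\av(\xv/N)$. These functions are exactly the
$\mathbb{C}^K$-valued trigonometric polynomials with period $N$ in each variable
and frequencies in $[-1,1]^2$. The dual atomic norm and the Frobenius norm become
\begin{equation}\label{eq:norms}
\dn{\Pm}=\max_{\xv}\|\Pm(\xv)\|_2,\qquad
\|\Pm\|_F^2=\frac{L^2}{N^2}\int_{[0,N]^2}\|\Pm(\xv)\|_2^2\,d\xv ,
\end{equation}
the second because $\int_{[0,1]^2}\av(\rv)\av(\rv)^Hd\rv=L^{-2}\mathbf{I}$.
Moreover,
\begin{equation}\label{eq:adj}
\X^*(\qv)(\xv)=\Psim(\xv)^H\qv,\qquad \Psim(\xv):=\Pim(\xv/N)\Dm .
\end{equation}

By Bernstein's inequality, each partial derivative of $\Pm$ has norm at most
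$2\pi\dn{\Pm}$. We use two consequences. First, if all derivatives of $\Pm$ of
order less than $m$ vanish at $\xv_0$, then Taylor's formula gives
\begin{equation}\label{eq:taylor}
\|\Pm(\xv)\|_2\le\frac{(4\pi|\xv-\xv_0|)^m}{m!}\,\dn{\Pm}.
\end{equation}
Second, let $\mathcal{G}=\frac1{20}\mathbb{Z}^2\cap[0,N)^2$. Every point is within
$1/40$ of $\mathcal{G}$ modulo $N$, and $4\pi/40<1/3$. Thus
\begin{equation}\label{eq:grid}
\dn{\Pm}\le\tfrac32\max_{\xv\in\mathcal{G}}\|\Pm(\xv)\|_2 .
\end{equation}

\section{Main Results}
\label{sec:main}

Our positive result needs two assumptions.

\begin{assumption}\normalfont\label{as:D}
The entries of $\Dm$ are independent, with mean zero and variance one. For some
$\Kt\ge1$, each entry $\xi$ satisfies $\Pr[|\xi|\ge t]\le2e^{-t^2/\Kt^2}$ for all
$t>0$.
\end{assumption}

\begin{assumption}\normalfont\label{as:sep}
For $j\ne j'$ we have $\max(|\tau_j-\tau_{j'}|,|f_j-f_{j'}|)\ge2.38/N$, with
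distances taken modulo $1$.
\end{assumption}

\subsection*{Remarks on the Assumptions:}

The hypotheses in \cite{SD20} are the following.
\begin{itemize}
\item[(H1)] The rows $\mathbf{d}_l^H$ of $\Dm$ are independent, each with i.i.d.\
entries of mean zero and variance one, and
$\mathbb{E}[\mathbf{d}_l\mathbf{d}_l^H/\|\Dm\|_F^2]=\mathbf{I}/(LK)$.
\item[(H2)] Every $1$-Lipschitz real function of a column of $\Dm$ deviates from
its mean by $t$ or more with probability at most $Ce^{-ct^2/\Kt^2}$.
\item[(H3)] The $\hv_j$ are uniformly distributed on the unit sphere.
\item[(H4)] Assumption~\ref{as:sep} holds.
\end{itemize}
Apply (H2) to the real and imaginary parts of one coordinate. Together with (H1),
this gives Assumption~\ref{as:D} after multiplying $\Kt$ by a constant. We need
neither (H3) nor the last identity in (H1).

The statement under examination is the following.

\begin{claim}[{\cite[Theorem 1]{SD20}}]
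There are numerical constants $C,\bar C,\tilde C,\bar C_1,\tilde C_1$ such that,
if (H1)--(H4) hold and
\begin{equation}\label{eq:theirL}
L\ge\bar C_1RK\Kt^4\log^2\!\big(\tilde C_1R^2K^2L^3/\delta\big)
\log^2\!\big(\tilde C_1(K+1)L^3/\delta\big),
\end{equation}
then with probability at least $1-C/N$
\begin{equation}\label{eq:claim}
\frac1L\|\hat\yv-\yv^*\|_2^2\le\bar C\lambda^2\sigma^2
\frac{\sqrt{K^3R}}{L^{3/2}}\log(N)\sqrt{\log(\tilde C(K+1)N)} .
\end{equation}
\end{claim}

Here $\delta$ is a failure probability, which \cite{SD20} eventually takes
proportional to $1/N$.

\begin{theorem}\label{th:false}
For every $\Dm\ne\mathbf{0}$ and every signal, with probability at least $1-C/N$
over the noise,
\begin{equation}\label{eq:floor}
\|\hat\yv-\yv^*\|_2^2\ge\min\big\{\|\yv^*\|_2^2,\ 9\lambda^2\sigma^2\log N\big\}.
\end{equation}
Consequently the Claim is false for every choice of its constants, whether
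$\delta$ is fixed or proportional to $1/N$.
\end{theorem}

\begin{theorem}\label{th:main}
There are numerical constants $C,c>0$ with the following property. Let
Assumptions~\ref{as:D} and~\ref{as:sep} hold, let $\lambda\ge1$, and suppose that
\begin{equation}\label{eq:ourL}
L\ge C\Kt^4R\,(K+\log L)\log^3L .
\end{equation}
Then, with probability at least $1-C/N$,
\begin{equation}\label{eq:upper}
\frac1L\|\hat\yv-\yv^*\|_2^2\le C\lambda^2\sigma^2\,\frac{RK\log N}{L}.
\end{equation}
If also $\min_j|c_j|\ge C\lambda\sigma\sqrt{K\log(N)/L}$, then on the same event
\begin{equation}\label{eq:lower}
\frac1L\|\hat\yv-\yv^*\|_2^2\ge c\,\lambda^2\sigma^2\,\frac{RK\log N}{L}.
\end{equation}
\end{theorem}

\subsection*{Remarks on Theorems~\ref{th:false} and~\ref{th:main}:}

For $\delta\le1\le\tilde C_1$ and $\bar C_1$ large, \eqref{eq:theirL} implies
\eqref{eq:ourL}. Theorem~\ref{th:main} thus keeps the estimator, the range of
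$\lambda$, the separation, and the success probability of the Claim, under weaker
hypotheses. Only the rate changes, and \eqref{eq:lower} shows that the new rate
cannot be improved in any parameter. The constants are not optimized.

The right side of \eqref{eq:lower} exceeds that of \eqref{eq:claim} by a factor
of order $\sqrt{RL/(K\log L)}$, which tends to infinity under \eqref{eq:theirL}.
So for large $L$ and amplitudes as above, the Claim fails for all admissible $R$
and $K$. Rescaling $\Dm$ does not help, since $\hat\yv$ is unchanged when $\Dm$
is multiplied by a nonzero scalar and $\yv$ is kept fixed.

One faulty step in \cite{SD20} occurs in the proof of its Lemma~5, between (F.1)
and (F.2). There the inner product of two coefficient matrices is replaced by the
inner product of their polynomials on $[0,1]^2$. By \eqref{eq:norms}, these
differ by a factor $L^2$. The experiments in \cite{SD20} use $11\le L\le21$. On
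that range $\sqrt{L/\log N}$ varies by less than $20\%$, so they can hardly
distinguish the two rates.

\section{Optimality Conditions and Proof of Theorem~\ref{th:false}}
\label{sec:opt}

Put $\Zm=\X^*(\yv-\hat\yv)=\X^*(\om-\ev)$. Optimality in \eqref{eq:prog} says
that $\Zm/\mu$ is a subgradient of the atomic norm at $\Uh$, that is,
\begin{equation}\label{eq:kkt}
\dn{\Zm}\le\mu,\qquad \ip{\Zm}{\Uh}=\mu\an{\Uh}.
\end{equation}

\begin{lemma}\label{lem:noise}
Fix $\Dm$ and an orthogonal projection $\Gam$ of $\mathbb{C}^L$. With probability
at least $1-C/N$ we have $\dn{\X^*(\Gam\om)}\le\mu/2$.
\end{lemma}

\begin{proof}
Let $\Dm_k$ be the $k$-th column of $\Dm$. By \eqref{eq:adj}, the $k$-th entry of
$\X^*(\Gam\om)(\xv)$ is a circular complex Gaussian variable with variance at
most $\sigma^2\|\Dm_k\|_2^2$. Its squared modulus exceeds
$4\sigma^2\|\Dm_k\|_2^2\log N$ with probability at most $N^{-4}$. Take a union
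bound over the $400N^2K\le1200N^3$ pairs $(\xv,k)$ with $\xv\in\mathcal{G}$. Then
\eqref{eq:grid} gives
$\dn{\X^*(\Gam\om)}\le3\sigma\|\Dm\|_F\sqrt{\log N}\le\mu/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:false}]
Work on the event of Lemma~\ref{lem:noise} with $\Gam=\mathbf{I}$. If
$\Uh=\mathbf{0}$, then $\ev=-\yv^*$. Otherwise \eqref{eq:kkt} forces
$\dn{\Zm}=\mu$, and \eqref{eq:adj} gives
\[
\|\Dm\|_F\|\ev\|_2\ge\dn{\X^*(\ev)}\ge\dn{\Zm}-\dn{\X^*(\om)}\ge\mu/2 .
\]
This proves \eqref{eq:floor}.

Now take $R=K=c_1=\lambda=\sigma=1$ and any shift. Let $\Dm$ have i.i.d.\
$\mathcal{CN}(0,1)$ entries, and let $\hv_1$ be uniform on the unit circle. Then
(H1) holds by symmetry, (H2) holds with $\Kt=1$ by Gaussian concentration, (H3)
holds by construction, and (H4) is vacuous. Condition \eqref{eq:theirL} holds for
all large $N$. The variable $\|\yv^*\|_2^2=\|\Dm\|_F^2$ has mean and variance
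$L$, so it is at least $L/2$ with probability at least $1-4/L$. By
\eqref{eq:floor}, $\|\ev\|_2^2\ge9\log N$ with probability tending to one. But
\eqref{eq:claim} says that $\|\ev\|_2^2=O(L^{-1/2}\log^{3/2}N)$, which tends to
zero. Hence the probability of \eqref{eq:claim} tends to zero.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

Put $s=2.38$ and $\uv_j=c_j\hv_j/|c_j|$, and define
\[
\Lambda=\{\xv_1,\dots,\xv_R\}+N\mathbb{Z}^2,\qquad
d(\xv)=\min_{\gam\in\Lambda}|\xv-\gam|,\qquad
\phi(\xv)=\min\{1,d(\xv)^2\}.
\]
Distinct points of $\Lambda$ are at distance at least $s$. The proof rests on two
lemmas. The first is deterministic.

\begin{lemma}\label{lem:interp}
Under Assumption~\ref{as:sep}, the following hold.
\begin{itemize}
\item[(a)] If $\dn{\Pm}\le1$, there is a polynomial $\Pm_0$ with the same values
and first derivatives as $\Pm$ on $\Lambda$, such that $\dn{\Pm_0}\le C$ and
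$\|\Pm_0\|_F\le C\sqrt R$.
\item[(b)] There is a polynomial $\Qm$ with $\Qm(\xv_j)=\uv_j$ for all $j$ and
$\|\Qm\|_F\le C\sqrt R$, such that $\|\Qm(\xv)\|_2\le1-0.009\,\phi(\xv)$ for all
$\xv$, and $\|\Qm(\xv)\|_2\le0.01$ when $d(\xv)\ge s$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:rip}
Let Assumption~\ref{as:D} hold, let $S\ge1$, and let
$L\ge C\Kt^4S(K+\log L)\log^3L$. With probability at least $1-1/L$,
\begin{equation}\label{eq:rip}
\Big|\tfrac1L\|\X(\Um)\|_2^2-\|\Um\|_F^2\Big|\le\tfrac12
\quad\text{whenever }\|\Um\|_F\le1\text{ and }\an{\Um}\le\sqrt S .
\end{equation}
\end{lemma}

The lemmas are proved in Appendices~\ref{app:interp} and~\ref{app:rip}. We assume
\eqref{eq:rip} with $S=4C_*^2R$, where $C_*\ge1$ is the numerical constant in
\eqref{eq:basic2} below. Its value does not depend on $S$. By considering
separately the cases $\an{\Um}\le\sqrt S\|\Um\|_F$ and
$\an{\Um}>\sqrt S\|\Um\|_F$, we obtain
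\begin{equation}\label{eq:re}
\|\Um\|_F\le\sqrt{2/L}\,\|\X(\Um)\|_2+\an{\Um}/\sqrt S\qquad\text{for all }\Um .
\end{equation}
Applying \eqref{eq:rip} to single atoms shows that each column of $\Dm$ has
squared norm between $L/2$ and $3L/2$. Therefore
\begin{equation}\label{eq:mu}
18\lambda^2\sigma^2K\log N\le\mu^2/L\le54\lambda^2\sigma^2K\log N .
\end{equation}

\subsection{The Upper Bound}

Fix a numerical integer $m\ge2$ with $(4\pi s)^m/m!\le0.008$. Consider the span
of the columns of all partial derivatives of $\Psim$ of order less than $m$ at
$\xv_1,\dots,\xv_R$. Its dimension is at most $m^2RK$. Write $\om=\om_1+\om_2$,
where $\om_1$ is the orthogonal projection of $\om$ onto this span. Conditionally
on $\Dm$, with probability at least $1-C/N$,
\begin{equation}\label{eq:events}
\|\om_1\|_2^2\le2m^2\sigma^2RK\log N,\qquad
\dn{\X^*(\om_2)}\le\mu/2,\qquad \dn{\X^*(\om)}\le\mu/2 .
\end{equation}
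The last two bounds follow from Lemma~\ref{lem:noise}. The first holds because
each of the at most $L$ coordinates of $\om_1$ in an orthonormal basis of the
span has squared modulus above $2\sigma^2\log N$ with probability $N^{-2}$. The
rest of the proof is deterministic.

By \eqref{eq:adj}, all derivatives of $\X^*(\om_2)$ of order less than $m$ vanish
on $\Lambda$. When $d(\xv)\le s$, \eqref{eq:taylor} therefore gives
\[
\|\X^*(\om_2)(\xv)\|_2\le0.004\,\mu\,(d(\xv)/s)^m\le0.004\,\mu\,\phi(\xv).
\]
Set $\Gm=\Qm+\X^*(\om_2)/\mu$, with $\Qm$ from Lemma~\ref{lem:interp}(b). When
$d(\xv)\ge s$ we have $\|\Gm(\xv)\|_2\le0.51$. Hence
\begin{equation}\label{eq:G}
\Gm(\xv_j)=\uv_j,\qquad \|\Gm(\xv)\|_2\le1-\phi(\xv)/200\quad\text{for all }\xv .
\end{equation}
In particular $\ip{\Gm}{\Uo}=\sum_j|c_j|$ and $\dn{\Gm}\le1$, so
$\an{\Uo}=\sum_j|c_j|$.

The set of atoms is compact, so there is a finite decomposition
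$\Uh=\sum_i\vv_i\av(\hat\xv_i/N)^H$ with $\sum_i\|\vv_i\|_2=\an{\Uh}$. Put
$\mathcal{I}=\sum_i\|\vv_i\|_2\,\phi(\hat\xv_i)$. By \eqref{eq:G} and then
\eqref{eq:kkt},
\[
\mu\ip{\Gm}{\Del}+\frac{\mu\,\mathcal{I}}{200}
\le\mu\big(\an{\Uh}-\an{\Uo}\big)\le\ip{\Zm}{\Del}=\ip{\om}{\ev}-\|\ev\|_2^2 .
\]
Since $\mu\ip{\Gm}{\Del}=\mu\ip{\Qm}{\Del}+\ip{\om_2}{\ev}$, the term containing
$\om_2$ cancels, and we are left with
\begin{equation}\label{eq:basic}
\|\ev\|_2^2+\frac{\mu\,\mathcal{I}}{200}
\le\|\om_1\|_2\|\ev\|_2+C\mu\sqrt R\,\|\Del\|_F .
\end{equation}

Next choose $\Pm$ with $\dn{\Pm}\le1$ and $\ip{\Pm}{\Del}=\an{\Del}$, and take
$\Pm_0$ from Lemma~\ref{lem:interp}(a). Boundedness and \eqref{eq:taylor} of order
two give $\|(\Pm-\Pm_0)(\xv)\|_2\le C\phi(\xv)$. In particular
$\ip{\Pm-\Pm_0}{\Uo}=0$, so
\[
\an{\Del}=\ip{\Pm-\Pm_0}{\Uh}+\ip{\Pm_0}{\Del}
\le C\,\mathcal{I}+C\sqrt R\,\|\Del\|_F .
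\]
Combining this with \eqref{eq:basic} and
$2\|\om_1\|_2\|\ev\|_2\le\|\om_1\|_2^2+\|\ev\|_2^2$ yields
\begin{equation}\label{eq:basic2}
\|\ev\|_2^2+\mu\an{\Del}\le C_*\big(\|\om_1\|_2^2+\mu\sqrt R\,\|\Del\|_F\big).
\end{equation}
By \eqref{eq:re} and the choice of $S$,
\[
C_*\mu\sqrt R\,\|\Del\|_F
\le C_*\mu\sqrt{2R/L}\,\|\ev\|_2+\tfrac\mu2\an{\Del}
\le\tfrac12\big(\|\ev\|_2^2+\mu\an{\Del}\big)+C_*^2\mu^2R/L .
\]
Also $\|\om_1\|_2^2\le C\mu^2R/L$ by \eqref{eq:mu} and \eqref{eq:events}. Thus
\begin{equation}\label{eq:final}
\|\ev\|_2^2+\mu\an{\Del}\le C\mu^2R/L ,
\end{equation}
and \eqref{eq:upper} follows from \eqref{eq:mu}.

\subsection{The Lower Bound}

By \eqref{eq:kkt} and \eqref{eq:final},
\[
\sum_j|c_j|\big(\mu-\ip{\Zm(\xv_j)}{\uv_j}\big)
=\mu\big(\an{\Uo}-\an{\Uh}\big)+\ip{\Zm}{\Del}
\le2\mu\an{\Del}\le C\mu^2R/L .
\]
Every summand on the left is nonnegative. By \eqref{eq:mu}, the amplitude
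condition makes $\min_j|c_j|$ at least a large constant times $\mu/L$. Hence
$\sum_j(\mu-\ip{\Zm(\xv_j)}{\uv_j})\le\mu R/4$. Put
$\Wm=\sum_j\uv_j\av(\rv_j)^H$, so that $\an{\Wm}\le R$. With \eqref{eq:events},
\begin{equation}\label{eq:test}
-\ip{\ev}{\X(\Wm)}=\ip{\Zm}{\Wm}-\ip{\X^*(\om)}{\Wm}
\ge\tfrac34\mu R-\tfrac12\mu R=\tfrac14\mu R .
\end{equation}

It remains to bound $\X(\Wm)$. The squares $|\xv-\xv_j|\le1$ are disjoint modulo
$N$. Apply the Sobolev embedding $H^2\subset L^\infty$ on each square to each
entry of $\Wm(\xv)$, and sum. Since the frequencies lie in $[-1,1]^2$, Parseval's
identity and \eqref{eq:norms} give $\sum_j\|\Wm(\xv_j)\|_2^2\le C\|\Wm\|_F^2$.
Therefore
\[
\|\Wm\|_F^2=\sum_j\ip{\Wm(\xv_j)}{\uv_j}\le C\sqrt R\,\|\Wm\|_F .
\]
So \eqref{eq:rip} applies to $\Wm/(C\sqrt R)$ and gives
$\|\X(\Wm)\|_2\le C\sqrt{RL}$. Now \eqref{eq:test} yields
$\|\ev\|_2\ge c\mu\sqrt{R/L}$, which is \eqref{eq:lower} by \eqref{eq:mu}.
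\hfill$\square$

\section{Conclusions}
\label{sec:concl}

The rate $L^{-3/2}$ asserted in \cite{SD20} is ruled out by the shrinkage bias of
the estimator. For amplitudes above the noise level, the true MSE has order
$\lambda^2\sigma^2RK\log(N)/L$, and the upper bound holds for all amplitudes. It
requires neither random orientation vectors nor a random dual polynomial. We have
not tried to reduce the separation constant or the logarithms in \eqref{eq:ourL}.

\appendices
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proof of Lemma~\ref{lem:interp}}
\label{app:interp}

Put $\rho=0.2$ and $\mathbb{B}=\{\zv\in\mathbb{C}^2:|\zv|\le\rho\}$.

\subsection{The Kernel}

With $v^2=t^2-3$, define the even entire function
\[
\psi(t)=\left(\frac{\sqrt3\,\sin(2\pi v/3)}{v\,\sinh(2\pi/\sqrt3)}\right)^{3}
=\prod_{n\ge1}\left(1-\frac{t^2}{3+9n^2/4}\right)^{3}.
\]
The Kaiser window identity \cite{KS80} states that
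\[
\frac{\sin(b\sqrt{t^2-a^2})}{\sqrt{t^2-a^2}}
=\frac12\int_{-b}^bI_0\big(a\sqrt{b^2-\theta^2}\big)e^{i\theta t}\,d\theta ,
\]
where the modified Bessel function $I_0$ is positive. Taking a threefold
convolution, we see that $\psi(t)=\int e^{i2\pi\theta t}\,d\nu(\theta)$ for a
symmetric probability measure $\nu$ on $[-1,1]$. For real $t$ and complex
$|\zeta|\le\rho$ we have
\begin{align}
|\psi(t)|&\le e^{-1.3t^2} &&\text{if }|t|\le s, \label{eq:k1}\\
|\psi(t+\zeta)|&\le1.055 &&\text{for all }t, \label{eq:k2}\\
|\psi(t+\zeta)|&\le\big(\rho/|t+\zeta|\big)^3 &&\text{if }|t|\ge s. \label{eq:k3}
\end{align}

To see this, note that
$3\sum_{n\ge1}(3+9n^2/4)^{-1}=\frac{\pi}{\sqrt3}\coth\frac{2\pi}{\sqrt3}-\frac12$
lies in $(1.3,1.32)$. Then \eqref{eq:k1} follows from the product, since
$|1-u|\le e^{-u}$ for $0\le u\le1.1$ and $s^2/5.25<1.1$. The integral
representation and the product give
$|\psi(t+\zeta)|\le\psi(i\rho)\le e^{1.32\rho^2}$, which proves \eqref{eq:k2}.

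For \eqref{eq:k3}, consider $v(z)=z\sqrt{1-3/z^2}$ on $|z|\ge s-\rho=2.18$. It is
real for real $z$ and satisfies $|v|\ge0.6|z|$ and $|v'|=|z/v|\le5/3$. Hence
$|\operatorname{Im}v(t+\zeta)|\le1/3$, and \eqref{eq:k3} follows from
\[
\frac{\sqrt3\,\cosh(2\pi/9)}{0.6\,\sinh(2\pi/\sqrt3)}<0.193<\rho .
\]

Let $\kappa(\zv)=\psi(z_1)\psi(z_2)$, and fix $\xv\in\mathbb{R}^2$ and
$\zv\in\mathbb{B}$. The vectors $\vv\in\xv-\Lambda$ are $s$-separated. Each closed
quadrant thus contains at most one of them with $|\vv|<s$, so there are at most
four such vectors. The remaining ones satisfy
\begin{equation}\label{eq:tails}
\sum_{|\vv|\ge s}|\kappa(\vv+\zv)|\le0.008,\qquad
\sum_{|\vv|\ge s}|\kappa(\vv+\zv)|\Big(1+\frac{|\vv+\zv|}{\rho}\Big)\le0.2 .
\end{equation}
Indeed, by symmetry it suffices to treat the octant $v_1\ge v_2\ge0$ and multiply
by $8$. Each cell $[ks,(k+1)s)\times[ns,(n+1)s)$, with $k\ge1$ and $n\ge0$,
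contains at most one $\vv$. For such a vector, \eqref{eq:k3} gives
\[
|\psi(v_1+z_1)|\le\Big(\frac{\rho}{v_1-\rho}\Big)^3\le(10.9k)^{-3},\qquad
1+\frac{|\vv+\zv|}{\rho}\le\frac{v_1+2\rho}{\rho}\le1.28\,\frac{v_1-\rho}{\rho}.
\]
For each $k$, the factors $|\psi(v_2+z_2)|$ sum over $n$ to at most
$1.055+\sum_{n\ge1}(10.9n)^{-3}<1.06$. The two sums in \eqref{eq:tails} are
therefore at most
\[
8.48\sum_{k\ge1}(10.9k)^{-3}<0.008\qquad\text{and}\qquad
8.48\cdot1.28\sum_{k\ge1}(10.9k)^{-2}<0.2 .
\]

\subsection{Proof of Part (a)}

Consider $N\mathbb{Z}^2$-periodic families $\ell=(\ell_{\gam})_{\gam\in\Lambda}$
of complex affine maps $\mathbb{C}^2\to\mathbb{C}^K$, with the norm
$\|\ell\|=\sup_{\gam,\zv}\|\ell_{\gam}(\zv)\|_2/(1+|\zv|/\rho)$. Define
\[
\Qm_\ell(\xv)=\sum_{\gam\in\Lambda}\kappa(\xv-\gam)\,\ell_{\gam}(\xv-\gam).
\]
Each summand is integrable by \eqref{eq:k3}, and its Fourier transform is
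supported in $[-1,1]^2$. The Fourier coefficients of the continuous periodic
function $\Qm_\ell$ are samples of these transforms, so $\Qm_\ell$ is one of our
polynomials. By \eqref{eq:tails} and the bound of four on the number of other
terms, $\dn{\Qm_\ell}\le C\|\ell\|$. Also
$\int_{[0,N]^2}\|\Qm_\ell(\xv)\|_2\,d\xv\le CR\|\ell\|$. Hence \eqref{eq:norms}
gives $\|\Qm_\ell\|_F\le C\sqrt R\,\|\ell\|$.

For $\zv\in\mathbb{B}$, separate the term of $\gam$ from the others:
\[
\Qm_\ell(\gam+\zv)=\kappa(\zv)\ell_{\gam}(\zv)+E^\ell_{\gam}(\zv).
\]
By \eqref{eq:tails}, $E^\ell_{\gam}$ is holomorphic inside $\mathbb{B}$, and
$\eta(\ell):=\sup_{\gam,\,\zv\in\mathbb{B}}\|E^\ell_{\gam}(\zv)\|_2\le0.2\|\ell\|$.
Let $(\mathcal{T}\ell)_{\gam}$ be the first-order Taylor polynomial of
$E^\ell_{\gam}$ at $\mathbf{0}$. Cauchy's estimate on complex lines through
$\mathbf{0}$ gives
\[
\|\mathcal{T}\ell\|\le\eta(\ell)\le0.2\|\ell\| .
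\]
So the linear map $\mathrm{Id}+\mathcal{T}$ has an inverse of norm at most $1.25$.

Since $\kappa(\zv)=1+O(|\zv|^2)$, the first-order Taylor polynomials of
$\Qm_\ell$ at the points of $\Lambda$ form the family $\ell+\mathcal{T}\ell$.
Those of $\Pm$ form a family $g$ with $\|g\|\le C$, by Bernstein's inequality.
Taking $\Pm_0=\Qm_\ell$ with $\ell=(\mathrm{Id}+\mathcal{T})^{-1}g$ proves (a).

\subsection{Proof of Part (b)}

Let $u$ be the periodic family of constant maps with $u_{\xv_j}=\uv_j$. Take
$\ell=(\mathrm{Id}+\mathcal{T})^{-1}u$ and $\Qm=\Qm_\ell$. Then
$\Qm(\xv_j)=\uv_j$ and $\|\Qm\|_F\le C\sqrt R$. The first bound in
\eqref{eq:tails} gives $\eta(u)\le0.008$. Since $\ell-u=-\mathcal{T}\ell$,
\[
\|\ell-u\|\le\eta(\ell)\le0.008+0.2\|\ell-u\|,\qquad\text{so}\qquad
\|\ell-u\|\le\eta(\ell)\le0.01 .
\]

Suppose first that $d=d(\xv)\le\rho$, and let $\gam$ be the nearest point of
$\Lambda$. The function
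\[
\zv\mapsto\Qm(\gam+\zv)-\kappa(\zv)u_{\gam}
=\kappa(\zv)\big(\ell_{\gam}(\zv)-u_{\gam}\big)+E^\ell_{\gam}(\zv)
\]
vanishes at $\mathbf{0}$ together with its gradient. On $\mathbb{B}$ its norm is
at most $1.055^2\cdot0.02+0.01<\rho^2$. By the Schwarz lemma on complex lines, its
norm is at most $|\zv|^2$. With \eqref{eq:k1} we get
\[
\|\Qm(\xv)\|_2\le e^{-1.3d^2}+d^2\le1-d^2/4 .
\]

Now suppose that $d\ge\rho$. By \eqref{eq:tails}, the points $\gam$ with
$|\xv-\gam|\ge s$ contribute at most $0.008+0.2\cdot0.01=0.01$ to
$\|\Qm(\xv)\|_2$. This settles the case $d\ge s$. A point at distance $t<s$
contributes at most
\[
\beta(t)=(1.01+0.05t)\,e^{-1.3t^2},
\]
which decreases for $t\ge\rho$. There are at most four such points. The nearest
is at distance $d$, and the others are at distance at least $\max(d,s-d)$. Their
total contribution is therefore at most
\[
\begin{array}{ll}
\beta(0.2)+3\beta(2.08)<0.981 & \text{if }0.2\le d\le0.3,\\
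\beta(0.3)+3\beta(1.78)<0.966 & \text{if }0.3\le d\le0.6,\\
\beta(0.6)+3\beta(1.38)<0.924 & \text{if }0.6\le d\le1,\\
\beta(1)+3\beta(1.19)<0.8     & \text{if }d\ge1.
\end{array}
\]
In every case $\|\Qm(\xv)\|_2\le0.991\le1-0.009\,\phi(\xv)$.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:rip}}
\label{app:rip}

For a set $\mathcal{M}$ of matrices, let $\mathcal{N}(\mathcal{M},u)$ be the least
number of closed spectral-norm balls of radius $u$ that cover it. Put
$\mathcal{J}(\mathcal{M})=\int_0^\infty\sqrt{\log\mathcal{N}(\mathcal{M},u)}\,du$.
The two quoted inequalities are as follows. The first is the moment form of
\cite[Theorem~3.1]{KMR14}, with the entropy bound \cite[(2.1)]{KMR14} inserted.

\begin{lemma}[{\cite{KMR14}}]\label{lem:kmr}
Let $\xiv$ have independent complex entries with mean zero, variance one, and
$\Pr[|\xi_i|\ge t]\le2e^{-t^2/B^2}$. Suppose that $\|\Mm\|_F\le1$ and
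$\|\Mm\|_2\le b$ for all $\Mm\in\mathcal{M}$. For $p\ge1$ and
$\theta=\mathcal{J}(\mathcal{M})+b\sqrt p$,
\[
\Big(\mathbb{E}\sup_{\Mm\in\mathcal{M}}
\big|\|\Mm\xiv\|_2^2-\|\Mm\|_F^2\big|^p\Big)^{1/p}\le C_B\,\theta(1+\theta),
\]
where $C_B$ depends only on $B$.
\end{lemma}

\begin{lemma}[{\cite[Theorem~4.1.1]{Tropp15}}]\label{lem:khin}
Let $\Mm_1,\dots,\Mm_n$ be $n_1\times n_2$ matrices of spectral norm at most one,
and let $\varepsilon_i$ be independent uniform signs. Then
$\mathbb{E}\|\sum_i\varepsilon_i\Mm_i\|_2\le\sqrt{2n\log(n_1+n_2)}$.
\end{lemma}

Let $\xiv\in\mathbb{C}^{LK}$ be the stacked columns of $\Dm$. By \eqref{eq:X},
\[
\X(\Um)=\Vm(\Um)\xiv,\qquad
\Vm(\Um)=\sum_{k,l}\Um_{(k,l)}^T\otimes\Pim(l/L,k/L).
\]
The matrices $\Pim(l/L,k/L)$ are pairwise orthogonal, each with Frobenius norm
$\sqrt L$. Moreover $\Vm(\hv\av(\rv)^H)=\hv^T\otimes\Pim(\rv)$ has spectral norm
one for every atom. Hence
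\begin{equation}\label{eq:V}
\|\Vm(\Um)\|_F=\sqrt L\,\|\Um\|_F,\qquad \|\Vm(\Um)\|_2\le\an{\Um}.
\end{equation}

We first cover $\mathcal{V}=\{\Vm(\Um):\an{\Um}\le1\}$. Let $\A_0$ consist of the
atoms $\hv\av(\xv/N)^H$ with $\xv\in\mathcal{G}$ and $\hv$ in a $1/4$-net of the
unit sphere having at most $9^{2K}$ points. Then $\log|\A_0|\le C(K+\log L)$. By
\eqref{eq:grid},
\[
\max_{\Am\in\A_0}\ip{\Pm}{\Am}\ge\tfrac34\cdot\tfrac23\,\dn{\Pm}
=\tfrac12\dn{\Pm}\qquad\text{for every }\Pm .
\]
Comparing support functions shows that the atomic unit ball lies in
$2\operatorname{conv}(\A_0)$. Each $\Um$ in that ball thus equals
$2\,\mathbb{E}[\Am]$ for some random $\Am\in\A_0$. For independent copies
$\Am_1,\dots,\Am_n$, symmetrization and Lemma~\ref{lem:khin} give
\[
\mathbb{E}\Big\|\Vm(\Um)-\frac2n\sum_{i=1}^n\Vm(\Am_i)\Big\|_2
\le4\sqrt{\frac{2\log(2L^2)}{n}} .
\]
The average takes at most $|\A_0|^n$ values. Choosing
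$n=\lceil Cu^{-2}\log L\rceil$, we obtain
\[
\log\mathcal{N}(\mathcal{V},u)\le Cu^{-2}(K+\log L)\log L,\qquad 0<u\le1 .
\]
The set $\mathcal{V}$ also lies in the unit ball of a real normed space of
dimension $2KL^2\le2L^3$. So $\mathcal{N}(\mathcal{V},u)=1$ for $u\ge1$, and
$\log\mathcal{N}(\mathcal{V},u)\le2L^3\log(3/u)$ for $u\le1$. Using this volume
bound for $u\le L^{-2}$ and the previous bound for $L^{-2}\le u\le1$ gives
\[
\mathcal{J}(\mathcal{V})^2\le C(K+\log L)\log^3L .
\]

Now let
$\mathcal{M}=\{\Vm(\Um)/\sqrt L:\|\Um\|_F\le1,\ \an{\Um}\le\sqrt S\}$, which is a
subset of $\sqrt{S/L}\,\mathcal{V}$. By \eqref{eq:V} we may take $b=\sqrt{S/L}$ in
Lemma~\ref{lem:kmr}. With $p=\log L$,
\begin{equation}\label{eq:theta}
\theta^2\le CS(K+\log L)\log^3(L)/L .
\end{equation}

To make the dependence on $\Kt$ explicit, apply Lemma~\ref{lem:kmr} to
$\xiv'=\xiv/\Kt+(1-\Kt^{-2})^{1/2}\bm{\varepsilon}$, where $\bm{\varepsilon}$ is an
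independent vector of uniform signs. This vector satisfies the hypothesis with a
numerical $B$, and
\[
\mathbb{E}_{\bm{\varepsilon}}\|\Mm\xiv'\|_2^2-\|\Mm\|_F^2
=\Kt^{-2}\big(\|\Mm\xiv\|_2^2-\|\Mm\|_F^2\big).
\]
By Jensen's inequality, the supremum of the left side of \eqref{eq:rip} has
$L^p$ norm at most $C\Kt^2\theta(1+\theta)$. By \eqref{eq:theta} and the
hypothesis on $L$, this is at most $1/(2e)$. Markov's inequality shows that
\eqref{eq:rip} fails with probability at most $e^{-p}=1/L$.
\hfill$\square$

\begin{thebibliography}{17}

\bibitem{CF14} E.~J. Cand\`es and C.~Fernandez-Granda, ``Towards a mathematical
theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol.~67, 2014.

\bibitem{CF13} E.~J. Cand\`es and C.~Fernandez-Granda, ``Super-resolution from
noisy data,'' \emph{J. Fourier Anal. Appl.}, vol.~19, 2013.

\bibitem{BTR13} B.~N. Bhaskar, G.~Tang, and B.~Recht, ``Atomic norm denoising with
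applications to line spectral estimation,'' \emph{IEEE Trans. Signal Process.},
vol.~61, 2013.

\bibitem{TBR15} G.~Tang, B.~N. Bhaskar, and B.~Recht, ``Near minimax line spectral
estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{HMS16} R.~Heckel, V.~I. Morgenshtern, and M.~Soltanolkotabi,
``Super-resolution radar,'' \emph{Inf. Inference}, vol.~5, 2016.

\bibitem{LWT19} S.~Li, M.~B. Wakin, and G.~Tang, ``Atomic norm denoising for
complex exponentials with unknown waveform modulations,'' arXiv:1902.05238, 2019.

\bibitem{SD18} M.~A. Suliman and W.~Dai, ``Blind two-dimensional super-resolution
and its performance guarantee,'' arXiv:1811.02070, 2018.

\bibitem{SD20} M.~A. Suliman and W.~Dai, ``Mathematical theory of atomic norm
denoising in blind two-dimensional super-resolution (extended version),''
arXiv:2006.05291, 2020.

\bibitem{KMR14} F.~Krahmer, S.~Mendelson, and H.~Rauhut, ``Suprema of chaos
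processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.},
vol.~67, 2014. Numbering as in arXiv:1207.0235.

\bibitem{Tropp15} J.~A. Tropp, ``An introduction to matrix concentration
inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, 2015.

\bibitem{KS80} J.~F. Kaiser and R.~W. Schafer, ``On the use of the $I_0$-sinh
window for spectrum analysis,'' \emph{IEEE Trans. Acoust., Speech, Signal
Process.}, vol.~28, 1980.

\bibitem{BRT09} P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov, ``Simultaneous
analysis of Lasso and Dantzig selector,'' \emph{Ann. Statist.}, vol.~37, 2009.

\bibitem{DHL17} A.~S. Dalalyan, M.~Hebiri, and J.~Lederer, ``On the prediction
performance of the Lasso,'' \emph{Bernoulli}, vol.~23, 2017.

\bibitem{Carl85} B.~Carl, ``Inequalities of Bernstein-Jackson-type and the degree
of compactness of operators in Banach spaces,'' \emph{Ann. Inst. Fourier},
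vol.~35, 1985.

\bibitem{JL17} M.~Junge and K.~Lee, ``Generalized notions of sparsity and
restricted isometry property. Part I: A unified framework,'' arXiv:1706.09410,
2017.

\bibitem{Bellec18} P.~C. Bellec, ``The noise barrier and the large signal bias of
the Lasso and other convex estimators,'' arXiv:1804.01230, 2018.

\bibitem{vdG18} S.~van de Geer, ``On tight bounds for the Lasso,''
arXiv:1804.00989, 2018.

\end{thebibliography}

\end{document}
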